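# Quasi-Linear Bootstrapping with a Polynomial Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully homomorphic encryption based on Ring-LWE is known to achieve polylogarithmic overhead with a quasi-polynomial modulus. With a polynomial modulus, which gives a weaker hardness assumption, the best previous bound we know is $\widetilde O(N)$ time per refreshed bit, where $N$ is the ring degree.

We achieve polylogarithmic overhead and a polynomial modulus simultaneously. For power-of-two $N$ and a modulus $N^{O(1)}$, we bootstrap one ciphertext carrying $N/16$ bits in total time $\widetilde O(N)$, with keys of size $\widetilde O(N)$. A layered Boolean circuit of polynomial size $S$ and depth $L$ can then be evaluated in time $(S+NL)\cdot\mathrm{polylog}\,N$. The leveled scheme needs only Ring-LWE with a polynomial modulus, and its keys grow linearly with $L$. The unbounded scheme also needs a circular security assumption. The results are asymptotic, and the exponents are far too large for practice.

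We use two new tools. The first is a level-free matrix transposition inside a single ciphertext. The second is an algorithm that evaluates polynomials of polylogarithmic degree without compounding the noise. It is derived from the recent counterexample to the Jacobian conjecture.

**Keywords:** Fully homomorphic encryption, bootstrapping, polynomial modulus, ciphertext transposition, Keller maps.

## 1 Introduction

This work is about the *overhead* of fully homomorphic encryption (FHE): the cost of an encrypted computation divided by the cost of the same computation in the clear. Bae, Cheon, Hanrot, Park and Stehlé [BCHPS26] showed that it is a small constant for large matrix products. They keep the data in the coefficients of Ring-LWE (RLWE) ciphertexts, read decryption as an identity between integer matrices, and rearrange the data without consuming levels.

A general computation also has nonlinear steps, and these require bootstrapping [Gen09]. For ring degree $N$, the known algorithms fall into two families.

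- **Packed arithmetic** [GHS12a, GHS12b, AP13]. One ciphertext with nearly $N$ bits is refreshed in time $\widetilde O(N)$. The computation has at least logarithmic depth, and every level multiplies the noise by a power of $N$. The modulus is therefore quasi-polynomial, and so is the approximation factor of the underlying lattice problem.
- **GSW accumulators** [GSW13, BV14, AP14, DM15, CGGI20]. The noise grows additively along a long chain of products, so a polynomial modulus suffices. The ring variants spend $\widetilde O(N^2)$ time on one bit. Amortization [MS18, GPvL23, LW23] lowers this to $\widetilde O(N)$ per bit.

We show that the running time of the first family can be obtained with the modulus of the second.

### 1.1 Contributions

**The algorithms.** Our main result is a bootstrapping algorithm that runs in time $\widetilde O(N)$ with a modulus $Q=N^{O(1)}$ (Theorem 3). It refreshes the first $N/16$ coefficients of one RLWE ciphertext, for a plaintext modulus that is at most polylogarithmic, and applies an arbitrary table to them. The secret need not be sparse. The time bound is not amortized over several ciphertexts, so it also improves the quadratic cost of refreshing a single bit.

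We deduce an FHE scheme with a polynomial modulus and polylogarithmic overhead on polynomial-size layered circuits of average width $\Omega(N)$ (Theorem 4). Its leveled version relies only on RLWE, hence on the quantum hardness of ideal lattice problems for polynomial approximation factors. Its unbounded version also assumes circular security.

| Reference | Modulus | Time per refreshed bit |
|---|---|---|
| [GHS12b, AP13] | quasi-polynomial | $\mathrm{polylog}\,N$ |
| [DM15, CGGI20] | polynomial | $\widetilde O(N^2)$ |
| [MS18, GPvL23] | $N^{O(1/\epsilon)}$ | $\widetilde O(N^{1+\epsilon})$ |
| [LW23] | polynomial | $\widetilde O(N)$ |
| Theorem 3 | polynomial | $\mathrm{polylog}\,N$ |

*Table 1. Asymptotic costs of RLWE bootstrapping.*

**Technical tools.** Section 4 shows how to apply any polynomial of degree at most 7 entrywise to coefficient-encoded data, in quasi-linear time per monomial and with a polynomial modulus. Section 5 passes from degree 7 to polylogarithmic degree, with only polynomial noise growth in total.

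**Limitations.** We have not optimized any exponent. With our worst-case estimates, $\log Q/\log N$ is a constant larger than $10^7$, and we claim no practical speed-up. The coefficients of the output beyond the first $N/16$ carry no meaningful data.

### 1.2 Technical overview

**Why noise compounds.** Take a ciphertext $(a,b)$ modulo $q$, and compute $(b+as)/q$ without modular reduction. Each coefficient is a real number of size at most $B=N^{O(1)}$. It is the sum of a message, an unknown integer overflow, and a small error.

Using a larger modulus, we can evaluate a polynomial of constant degree on these real numbers and return to modulus $q$. The result is correct up to a new overflow and a new small error. To compute the powers of an integer $z$ modulo $m$, one would iterate
$$v_{j+1}=z\,v_j+m\cdot(\text{overflow})+\text{error}.$$
The $v_j$ stay bounded, but every step multiplies the earlier errors by $z$. Repeated squaring has the same defect. A polynomial modulus thus seems to allow only constant degree.

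**A recurrence that does not compound noise.** Collect the $v_j$ into a truncated power series $v(T)$. A recurrence of this type then solves an equation
$$\Psi(v)=K+\text{error}$$
one coefficient at a time. Here $K$ is an integer series congruent to the input modulo $m$. The accumulated error is governed by the inverse Jacobian matrix of $\Psi$ at $v$. In the example above, $\Psi(v)=(1-zT)v$, and the inverse $1/(1-zT)$ has exponentially growing coefficients.

Now let $\Psi$ be a fixed polynomial map in several variables with Jacobian determinant 1. Maps with a nonzero constant Jacobian determinant are called *Keller maps*. The inverse Jacobian matrix is the adjugate, whose entries have constant degree in $v$. Since $v$ is bounded, the total error amplification is polynomial in $B$, $m$ and the number of steps.

If $\Psi$ had a polynomial inverse, the recurrence would compute only functions of constant degree. The Jacobian conjecture asserted that this is always the case. It was refuted in July 2026 by an explicit map of degree 7 [Alp26]. Along a suitable line, a local inverse of that map is a geometric series. Our recurrence therefore produces $z,z^2,\dots,z^D$ modulo $m$ in $O(D)$ steps.

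**Lowering the degree of decryption.** The time is polynomial in $D$, so we need $D=\mathrm{polylog}\,N$. This degree suffices to evaluate any table on $\mathbb Z_p$ to precision $N^{-O(1)}$, if $p$ is a prime of polylogarithmic size. We switch the ciphertext to a modulus that is a product of such primes. Rounding then takes two rounds of table lookups.

**Working inside one ciphertext.** Entrywise operations on coefficients require a homomorphic Fourier transform. The usual quasi-linear algorithm consumes $\log N$ levels, which we cannot afford. We give a single-ciphertext analogue of the transposition of [BCHPS26], and use it to erase selected coefficients with only additive noise. This provides the diagonal matrices in Bluestein's three-factor decomposition of the Fourier matrix [Blu70].

### 1.3 Related works

The closest results are those of Gentry, Halevi and Smart [GHS12a, GHS12b] and of Alperin-Sheriff and Peikert [AP13] for the running time, and that of Liu and Wang [LW23] for the modulus. More recently, Jain, Lin, Liu and Saha [JLLS26] used sparse secrets to reduce the number of multiplications in accumulator bootstrapping, with the same asymptotic number of additions. Cheon and Lee [CL26] obtained quasi-linear encrypted fixed-point multiplication, refreshing their ciphertexts with CKKS bootstrapping. We know of no earlier algorithm with both polylogarithmic overhead and a polynomial modulus.

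Several ingredients are borrowed.

- Treating the decryption expression as an exact plaintext under a larger modulus is the first step of [GHS12b, AP13].
- A modulus made of small primes is used in [AP14].
- Our lookup polynomials are modulus-amplifying polynomials in the sense of Toda, Yao, and Beigel and Tarui [BT94]. They are close to the digit extraction polynomials of [CH18].
- Our masks evaluate a formula by one-sided products, in the spirit of [BV14, BGI16].
- Routing packed data through permutation networks comes from [GHS12a].

The Keller map was announced by Alpöge [Alp26], who credits its construction to the AI system Fable; see also [Gao26, MY26]. To our knowledge, its use for controlling noise is new.

## 2 Preliminaries

Throughout, $N$ is a power of two, large enough in terms of all fixed constants. We write $\widetilde O(N)$ for $N\cdot\mathrm{polylog}\,N$, and $\lfloor x\rceil$ for a nearest integer to $x$. The entrywise product of vectors is $\circ$, and cyclic convolution is $\circledast$.

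Let $\mathcal R=\mathbb Z[X]/(X^N+1)$ and $\mathcal R_Q=\mathcal R/Q\mathcal R$. The $i$-th coefficient of $f$ is $f[i]$, extended to all $i\in\mathbb Z$ by $f[i+N]=-f[i]$. Thus $(X^kf)[i]=f[i-k]$. The norm $\|\cdot\|$ is the largest absolute value of a coefficient or entry. We set
$$d=N/16,\qquad B=N^3.$$

### 2.1 RLWE ciphertexts

Secrets and errors are drawn from a distribution $\chi$ on $\mathcal R$ whose outputs have norm at most $N$. Any fixed polynomial bound would do, after enlarging $B$. In particular, a secret $s$ satisfies $1+\sum_{0\le i<N}|s[i]|\le B$.

The RLWE assumption states that samples $(a,-as+e)$, with $a$ uniform in $\mathcal R_Q$ and $s,e\leftarrow\chi$, are pseudorandom. For a suitable truncated Gaussian $\chi$ and our modulus $Q=N^{O(1)}$, it follows from the quantum hardness of finding short independent vectors in ideal lattices of $\mathcal R$, within polynomial factors [LPR10, PRS17].

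The *phase* of $\mathsf{ct}=(a,b)\in\mathcal R_Q^2$ is $\mathrm{ph}(\mathsf{ct})=b+as\bmod Q$. Its *normalized phase* is $\mathrm{ph}(\mathsf{ct})/Q$, taken modulo 1. We use three standard operations, each of cost $\widetilde O(N)$. Let $\ell=\lceil\log_2Q\rceil\le N$.

- **Modulus switching.** To pass from a modulus $Q$ to a modulus $Q'$, multiply $(a,b)$ by $Q'/Q$ and round. The normalized phase changes by at most $B/(2Q')$.
- **Gadget product.** For $\sigma\in\mathcal R$, the key $\mathsf{swk}_\sigma$ consists of fresh ciphertexts $\mathsf{swk}_{\sigma,j}$ with phases $2^j\sigma+e_j$, where $0\le j<\ell$ and $e_j\leftarrow\chi$. Write $\alpha\in\mathcal R_Q$ as $\sum_j2^j\alpha_j$ with binary polynomials $\alpha_j$. Then $\alpha\odot\mathsf{swk}_\sigma=\sum_j\alpha_j\mathsf{swk}_{\sigma,j}$ has phase $\alpha\sigma$, up to an error of norm at most $B$.
- **External product.** The ciphertext $\sigma\boxdot(a,b)=b\odot\mathsf{swk}_\sigma+a\odot\mathsf{swk}_{\sigma s}$ has phase $\sigma(b+as)$, up to an error of norm at most $2B$.

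### 2.2 Two known results

**Fact 1** ([BCH86]). *The product of $k$ integers of $k$ bits, and the division with remainder of $k$-bit integers, have Boolean circuits of bounded fan-in and depth $O(\log k)$. These circuits can be constructed in time $k^{O(1)}$.*

**Fact 2** ([Alp26]; see [Gao26, Theorem 3.3]). *The following map $\Phi$, of degree 7, has Jacobian determinant $-2$:*
$$\begin{aligned}
\Phi_1&=(1+x_1x_2)^3x_3+x_2^2(1+x_1x_2)(4+3x_1x_2),\\
\Phi_2&=x_2+3x_1(1+x_1x_2)^2x_3+3x_1x_2^2(4+3x_1x_2),\\
\Phi_3&=2x_1-3x_1^2x_2-x_1^3x_3.
\end{aligned}$$

A known change of variables allows one to check Fact 2 by hand. With $r=1/x_1$, $w=x_2+r$ and $c=\Phi_3$, we have $\Phi_1=w^2+wr-cw^3$ and $\Phi_2=4w+2r-3cw^2$. The Jacobian determinant of $\Phi$ with respect to $(w,r,c)$ is $2r$. That of $(w,r,c)$ with respect to $(x_1,x_2,x_3)$ is $-x_1$.

## 3 Formats

**Moduli.** Let $q=N^{O(1)}$ be an integer with $q\ge2$, to be chosen in Section 5.3. Let $t$ be a prime with
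$$t\equiv1\pmod{2N},\qquad t\ge2Nq(qB)^7,$$
and let $Q=t^{121}$. By Linnik's theorem [Lin44], the least prime congruent to 1 modulo $M$ is $M^{O(1)}$. Taking for $M$ the least power of two above $2Nq(qB)^7$, we get $t,Q=N^{O(1)}$.

**Packed ciphertexts.** We say that $\mathsf{ct}\in\mathcal R_Q^2$ *holds* $\mathbf y\in\mathbb Z^d$ *with error* $E$ if
$$\mathrm{ph}(\mathsf{ct})[i]\equiv y_i+e_i\pmod Q,\qquad|e_i|\le E,\qquad0\le i<d.$$
The other coefficients are unconstrained.

**Registers.** A *register* is a ciphertext modulo $q$, stored as a pair $\rho=(a,b)\in\mathcal R^2$ with $\|a\|,\|b\|\le q/2$. Its *value* is
$$\mathrm{val}(\rho)=\big((b+as)[i]/q\big)_{0\le i<d}\in\mathbb Q^d,$$
where $b+as$ is computed in $\mathcal R$, with no reduction modulo $q$. The value includes both the overflow and the noise. It always satisfies
$$\|\mathrm{val}(\rho)\|\le B.\tag{1}$$
We set $\eta=B/q$.

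**Keys.** Let $h=N/4$. We cut the secret into blocks in two ways:
$$\sigma_r=\sum_{0\le g<h}s[rh+g]\,X^{2g}\quad(0\le r<4),\qquad s_r=\sum_{0\le g<d}s[rd+g]\,X^{g}\quad(0\le r<16).$$
The evaluation key consists of the 36 keys $\mathsf{swk}_{\sigma_r}$, $\mathsf{swk}_{s_r}$ and $\mathsf{swk}_{s_rs}$. It has $O(N\log^2N)$ bits.

## 4 Operations on coefficients

### 4.1 Transposing inside a ciphertext

View the first $N/2$ coefficients of a phase as a $2\times h$ matrix $\mathbf M$, stored row by row. The following *shuffle* computes $(\mathbf U\mathbf M)^t$ for a public matrix $\mathbf U$.

**Lemma 1.** *Given $\mathsf{ct}$ and $\mathbf U\in\mathbb Z^{2\times2}$, four gadget products suffice to compute $\mathsf{ct}'$ such that, for $u\in\{0,1\}$ and $0\le j<h$,*
$$\mathrm{ph}(\mathsf{ct}')[2j+u]\equiv\sum_{w\in\{0,1\}}U_{u,w}\,\mathrm{ph}(\mathsf{ct})[wh+j]+e_{j,u}\pmod Q,\qquad|e_{j,u}|\le4B.$$

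*Proof.* Let $\mathsf{ct}=(a,b)$, and define
$$b'=\sum_{u,w}\sum_{0\le j<h}U_{u,w}\,b[wh+j]\,X^{2j+u},\qquad
\alpha_r=\sum_{u,w}\sum_{|k|<h}U_{u,w}\,a[(w-r)h+k]\,X^{2k+u}.$$
Return $\mathsf{ct}'=(0,b')+\sum_r\alpha_r\odot\mathsf{swk}_{\sigma_r}$. Its phase is $b'+\sum_r\alpha_r\sigma_r$, up to an error of at most $4B$.

The exponents in $\alpha_r\sigma_r$ are of the form $2(k+g)+u$, with $-h<k+g<2h$. As $N=4h$, such a term contributes to position $2j+u$ exactly when $k+g\equiv j\pmod{2h}$. For $0\le j<h$, this forces $k+g=j$. Conversely, $|j-g|<h$ for every $0\le g<h$. Hence
$$(\alpha_r\sigma_r)[2j+u]=\sum_wU_{u,w}\sum_{0\le g<h}a[wh+j-(rh+g)]\;s[rh+g].$$
Summing over $r$ gives $\sum_wU_{u,w}\,(as)[wh+j]$. ∎

Let $\nu=\log_2(N/2)$. A shuffle with $\mathbf U=\mathbf I$ rotates the $\nu$ bits of the index by one position. So $k$ shuffles transpose a $2^k\times2^{\nu-k}$ matrix, and add an error of at most $4kB$.

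### 4.2 Masks

Let $E_0=4\nu B$.

**Lemma 2.** *Let $f$ be an AND/NOT formula with $n$ leaves, whose variables are the $\nu$ bits of an index $i$. Given $\mathsf{ct}$, one can compute in time $n\cdot\widetilde O(N)$ a ciphertext $\mathsf{Mask}_f(\mathsf{ct})$ such that*
$$\mathrm{ph}(\mathsf{Mask}_f(\mathsf{ct}))[i]\equiv f(i)\,\mathrm{ph}(\mathsf{ct})[i]+e_i\pmod Q,\qquad|e_i|\le nE_0,\qquad0\le i<N/2.$$

*Proof.* If $f$ is a single bit of $i$, apply $\nu$ shuffles. Use $\mathbf U=\mathrm{diag}(0,1)$ when that bit is the most significant one, and $\mathbf U=\mathbf I$ otherwise. Every index returns to its place. Earlier errors are only moved or erased, so the total error is at most $E_0$.

For a general formula, set
$$\mathsf{Mask}_{\neg f}(\mathsf{ct})=\mathsf{ct}-\mathsf{Mask}_f(\mathsf{ct}),\qquad\mathsf{Mask}_{f\wedge g}(\mathsf{ct})=\mathsf{Mask}_f(\mathsf{Mask}_g(\mathsf{ct})).$$
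In the second case, the error is $f(i)e_g+e_f$, where $e_f$ and $e_g$ are the errors of the two calls. Errors and costs thus add up over the leaves. ∎

The indicator $f$ of $[4d,5d)$ is a conjunction of three literals. Define
$$\mathsf{Pad}(\mathsf{ct})=X^{-4d}\,\mathsf{Mask}_f(X^{4d}\,\mathsf{ct}).$$
Up to an error of $3E_0$, its phase agrees with $\mathrm{ph}(\mathsf{ct})$ on $[0,d)$ and vanishes on the rest of $[-4d,4d)$.

### 4.3 Fourier transform

Let $\zeta$ have order $2d$ modulo $t$. Taking residues in $[0,t)$, define the $d\times d$ integer matrices
$$\mathbf\Delta=\mathrm{diag}(\zeta^{i^2}\bmod t),\qquad\mathbf\Theta=(\zeta^{-(i-k)^2}\bmod t)_{i,k},\qquad\mathbf F=\mathbf\Delta\mathbf\Theta\mathbf\Delta.$$
The entries of $\mathbf F$ are smaller than $t^3$, and $F_{i,k}\equiv\zeta^{2ik}\pmod t$. Define $\overline{\mathbf F}$ in the same way from $\zeta^{-1}$. Modulo $t$, we have $\mathbf F\mathbf x\circledast\mathbf F\mathbf y\equiv d\,\mathbf F(\mathbf x\circ\mathbf y)$ and $\overline{\mathbf F}\mathbf F\equiv d\,\mathbf I$. Therefore
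$$\overline{\mathbf F}\,(\mathbf F\mathbf x\circledast\mathbf F\mathbf y)\equiv d^2\,\mathbf x\circ\mathbf y\pmod t.\tag{2}$$

**Lemma 3.** *If $\mathsf{ct}$ holds $\mathbf y$ with error $E$, one can compute in time $\widetilde O(N)$ a ciphertext that holds $\mathbf F\mathbf y$ with error $t^4(E+1)$. The same is true for $\overline{\mathbf F}$.*

*Proof.* Write $i=\sum_ki_k2^k$ in binary. Modulo $t$, the number $\zeta^{i^2}$ is a product of $\nu^2$ factors. The factor with index $(k,k')$ is the constant $\zeta^{2^{k+k'}}\bmod t$ if $i_ki_{k'}=1$, and is 1 otherwise. By Fact 1, the $j$-th bit of $\zeta^{i^2}\bmod t$ has a circuit of depth $O(\log\log N)$. It thus has a formula $f_j$ of size $\mathrm{polylog}\,N$, which can be constructed in time $\mathrm{polylog}\,N$.

The map $\mathsf{ct}\mapsto\sum_j\mathsf{Mask}_{f_j}(2^j\mathsf{ct})$ multiplies the first $d$ phase coefficients by $\mathbf\Delta$. It adds an error of at most $B\cdot\mathrm{polylog}\,N\le NB$.

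To apply $\mathbf\Theta$, we call $\mathsf{Pad}$ and multiply by $\sum_{|k|<d}(\zeta^{-k^2}\bmod t)X^k$. The first $d$ coefficients of this product read only positions in $(-d,2d)$, all of which are controlled by $\mathsf{Pad}$.

The errors created in the three stages contribute at most $4dt^2NB+NB\le t^3$ to the output. The input error contributes at most $dt^3E\le t^4E$. ∎

### 4.4 Convolution

The next lemma is an external product in which the unconstrained coefficients never reach the positions of interest.

**Lemma 4.** *Let $\mathbf x,\mathbf y\in\mathbb Z^d$. Suppose that $\mathsf{ct}_j$ holds $2^j\mathbf x$ with error $E_x$ for each $0\le j<\ell$, and that $\mathsf{ct}$ holds $\mathbf y$ with error $E_y$. One can compute in time $\widetilde O(N)$ a ciphertext that holds $\mathbf x\circledast\mathbf y$ with error*
$$t\,\big(\|\mathbf x\|(E_y+1)+E_x+1\big).$$

*Proof.* Let $\mathsf{ct}'_j=\mathsf{Pad}(\mathsf{ct}_j)$. Write $\mathsf{Pad}(\mathsf{ct})=(a,b)=\sum_j2^j(a_j,b_j)$ with binary polynomials $a_j,b_j$. In $\mathbb Z[X,X^{-1}]$, define
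$$\beta_j=\sum_{-d<k<2d}b_j[k]\,X^k,\qquad\alpha_{j,r}=\sum_{-2d<k<2d}a_j[k-rd]\,X^k,\qquad z_j=\beta_j+\sum_{0\le r<16}\alpha_{j,r}s_r.$$
The Laurent polynomial $z_j$ is supported on $(-2d,3d)$, and its coefficients are bounded by $B$. For $-d<k<2d$, its $k$-th coefficient is
$$b_j[k]+\sum_r\sum_{0\le g<d}a_j[k-g-rd]\,s[rd+g]=(b_j+a_js)[k].\tag{3}$$
We compute
$$\mathsf{ct}''=\sum_j\beta_j\,\mathsf{ct}'_j+\sum_rs_r\boxdot\Big(\sum_j\alpha_{j,r}\,\mathsf{ct}'_j\Big).$$
Its phase is $\sum_jz_j\,\mathrm{ph}(\mathsf{ct}'_j)$, up to an error of $32B$.

Fix $0\le i<2d$. The $i$-th coefficient of this sum reads $\mathrm{ph}(\mathsf{ct}'_j)$ only at positions $k\in(-3d,4d)$. Up to an error of $E_x+3E_0$, the coefficient at such a position is $2^jx_k$ if $0\le k<d$, and 0 otherwise. For $0\le k<d$, we have $-d<i-k<2d$, so (3) gives
$$\mathrm{ph}(\mathsf{ct}'')[i]\equiv\sum_{0\le k<d}x_k\,(b+as)[i-k]+e_i\pmod Q,\qquad|e_i|\le5\ell dB(E_x+3E_0)+32B.$$
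Up to an error of $d\|\mathbf x\|(E_y+3E_0)$, the sum over $k$ is the $i$-th entry of the non-cyclic convolution of $\mathbf x$ and $\mathbf y$.

We return $\mathsf{ct}''+X^{-d}\mathsf{ct}''$. This folds the convolution and at most doubles the error. The stated bound follows because $t\ge B^7$. ∎

### 4.5 Entrywise polynomials

The rest of the paper uses this section only through the following statement. Its error bound does not depend on how the input registers were produced.

**Theorem 1.** *Let $P$ be a polynomial of degree at most 7, with $M\le N$ monomials and rational coefficients of $O(\log N)$ bits. There is an algorithm $\mathsf{Eval}$ that, given $P$ and registers $\rho_1,\dots,\rho_n$, returns in time $M\cdot\widetilde O(N)$ a register $\rho$ with*
$$\mathrm{val}(\rho)=P\big(\mathrm{val}(\rho_1),\dots,\mathrm{val}(\rho_n)\big)+\mathbf k+\mathbf e,\qquad\mathbf k\in\mathbb Z^d,\quad\|\mathbf e\|\le\eta,$$
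*where $P$ is applied entrywise.*

*Proof.* Let $\mathbf x_i=q\,\mathrm{val}(\rho_i)\in\mathbb Z^d$, so that $\|\mathbf x_i\|\le qB\le t$. Read modulo $Q$, the pair $2^j\rho_i$ holds $2^j\mathbf x_i$ with error 0.

Suppose that $\mathsf{ct}$ holds $(Q/t)\mathbf y$ with error $E$, where $\mathbf y\in\mathbb Z^d$. Apply Lemma 3 to $\mathsf{ct}$ and to every $2^j\rho_i$, and then apply Lemma 4. Since $\|\mathbf F\mathbf x_i\|\le t^5$, the result holds $(Q/t)(\mathbf F\mathbf x_i\circledast\mathbf F\mathbf y)$ with error $t^{11}(E+1)$. Next apply $\overline{\mathbf F}$ and multiply by $d^{-2}\bmod t$. By (2), we obtain a ciphertext that holds $(Q/t)\,\mathbf x_i\circ\mathbf y$, with an error $E'$ such that $E'+1\le t^{17}(E+1)$.

Write $P=\sum_\alpha c_\alpha Y^\alpha$, and let $\mathbf x^\alpha$ be the corresponding entrywise monomial in the $\mathbf x_i$. Start from the noiseless ciphertext $(0,(Q/t)\sum_{0\le i<d}X^i)$ and perform at most seven such products. This gives a ciphertext $\mathsf{ct}_\alpha$ that holds $(Q/t)\mathbf x^\alpha$ with error $t^{119}$.

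Let $w_\alpha=\lfloor t\,c_\alpha/q^{|\alpha|}\rceil\bmod t$. Modulo 1, the first $d$ coefficients of the normalized phase of $\sum_\alpha w_\alpha\mathsf{ct}_\alpha$ differ from $\sum_\alpha c_\alpha\mathbf x^\alpha/q^{|\alpha|}$ by at most
$$\frac{N(qB)^7}{2t}+\frac{Nt^{120}}{Q}\le\frac1q.$$
Switching to modulus $q$ adds at most $B/(2q)$. The total is at most $\eta$. ∎

## 5 Bootstrapping algorithms

### 5.1 A stable recurrence for powers

We first normalize the map of Fact 2. We write $J\Psi$ for the Jacobian matrix of a map $\Psi$.

**Lemma 5.** *There is a map $\Psi=\mathrm{id}+H$ in three variables, with integer coefficients, such that all monomials of $H$ have degree between 2 and 7, $\det J\Psi=1$, and the following identity holds in $\mathbb Z[[u]]^3$:*
$$\Psi\Big(\frac{u}{1-2u},\ u,\ 10u^2-10u\Big)=(u,\ u,\ -10u).\tag{4}$$

*Proof.* Direct substitution gives
$$\Phi(\lambda^{-1},-\lambda,5\lambda^2)=(0,2\lambda,0).\tag{5}$$
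Let $x^*=(1,-1,5)$ and $\mathbf J=J\Phi(x^*)$. Define
$$\Psi(w)=(2\mathbf J)^{-1}\big(\Phi(x^*+2w)-\Phi(x^*)\big).$$
Its linear part is the identity. Its homogeneous part of degree $k\ge2$ is $2^{k-1}\mathbf J^{-1}$ times a vector of integer polynomials. This part is integral, because $\det\mathbf J=-2$. Also $J\Psi(w)=\mathbf J^{-1}J\Phi(x^*+2w)$ has determinant 1.

Differentiating (5) at $\lambda=1$ gives $\mathbf J\cdot(-1,-1,10)=(0,2,0)$. Let $w$ be the argument of $\Psi$ in (4). Then $x^*+2w=(\lambda^{-1},-\lambda,5\lambda^2)$ with $\lambda=1-2u$. Hence $\Psi(w)=(2\mathbf J)^{-1}(0,-4u,0)=(u,u,-10u)$. ∎

For a commutative ring $A$ and an integer $D\ge1$, let $\mathfrak m_A$ be the ideal generated by $T$ in $A[T]/(T^{D+1})$. For $v\in\mathfrak m_A^3$, write $v_{i,j}$ for the coefficient of $T^j$ in $v_i$. The equation $\Psi(v)=K$ reads
$$v_{i,j}=K_{i,j}-H_i(v)_j,\qquad1\le i\le3,\quad1\le j\le D.\tag{6}$$
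Since $H$ has no terms of degree less than 2, the coefficient $H_i(v)_j$ depends only on the $v_{i',j'}$ with $j'<j$. So $\Psi$ is a bijection of $\mathfrak m_A^3$. Its inverse sends integer series to integer series, and commutes with reduction modulo any integer.

For $A=\mathbb R$, let $|\cdot|$ be the sum of the absolute values of the coefficients of a series. This norm is submultiplicative. On triples, we take the maximum of the three norms. The essential feature of the next lemma is that its bounds do not depend on $D$.

**Lemma 6.** *There is an absolute constant $C$ with the following property. Let $\Lambda\ge1$ and $v,K\in\mathfrak m_{\mathbb R}^3$, and put $r=\Psi(v)-K$. If $|v|\le\Lambda$ and $|r|\le\Lambda^{-29}/C$, then*
$$|v-\Psi^{-1}(K)|\le C\Lambda^{12}|r|.$$

*Proof.* Write $\Psi(v+x)=\Psi(v)+\mathbf Ax+\Omega(x)$, where $\mathbf A=J\Psi(v)$. As $\det\mathbf A=1$, the inverse of $\mathbf A$ is its adjugate. The entries of the adjugate are fixed polynomials of degree at most 12 in $v$. The monomials of $\Omega$ have degree at least 2 in $x$ and at most 5 in $v$. Hence there are absolute constants $C_1,C_2\ge1$ such that
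$$|\mathbf A^{-1}y|\le C_1\Lambda^{12}|y|,\qquad|\Omega(x)-\Omega(x')|\le C_2\Lambda^5\theta\,|x-x'|$$
for all $y$, and whenever $|x|,|x'|\le\theta\le1$.

Take $C=4C_1^2C_2$ and $\theta=2C_1\Lambda^{12}|r|$, so that $\theta\le1$. On the closed ball of radius $\theta$ in $\mathfrak m_{\mathbb R}^3$, consider
$$\Gamma(x)=-\mathbf A^{-1}\big(r+\Omega(x)\big).$$
We have $|\Gamma(0)|\le\theta/2$, and $\Gamma$ has Lipschitz constant at most $C_1C_2\Lambda^{17}\theta\le1/2$. So $\Gamma$ maps the ball to itself and has a fixed point $x$. This point satisfies $\Psi(v+x)=K$. Since $\Psi$ is a bijection of $\mathfrak m_{\mathbb R}^3$, we get $|v-\Psi^{-1}(K)|=|x|\le\theta$. ∎

### 5.2 Table lookup modulo a small prime

Let $p$ be an odd prime, and let $f:\{0,\dots,p-1\}\to\mathbb Q$ be a table with entries of $O(\log N)$ bits. Let $\varepsilon$ be the target accuracy. Let $m=p^\kappa$ be the least power of $p$ with $m\ge2/\varepsilon$, and let $D=\kappa^2(p-1)$. Define
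$$G(Y)=\sum_{0\le c<p}\lfloor mf(c)\rceil\,\big(1-(Y-c)^{\kappa(p-1)}\big)^\kappa=\sum_{0\le j\le D}G_jY^j.$$
Let $z$ be an integer. If $z\equiv c\pmod p$, then $1-(z-c)^{\kappa(p-1)}\equiv1\pmod m$. Otherwise this number is divisible by $p$, by Fermat's little theorem, and its $\kappa$-th power is divisible by $m$. Therefore
$$G(z)\equiv\lfloor mf(z\bmod p)\rceil\pmod m.\tag{7}$$
Let $g_0=G_0\bmod m$, and $g_j=2^{1-j}G_j\bmod m$ for $j\ge1$, all taken in $[0,m)$. Let $(\lambda_1,\lambda_2,\lambda_3)=(1,1,-10)$.

In Algorithm 1, $\xi$ stands for $p\cdot\mathrm{val}(\rho)$, and $v_{i,j}$ stands for $m\cdot\mathrm{val}(\rho_{i,j})$. Each argument of $\mathsf{Eval}$ is thus a public polynomial of degree at most 7 in the values of earlier registers.

> **Algorithm 1** ($\mathsf{Lookup}$)
>
> **Input:** a register $\rho$, and $p,f,\varepsilon$ as above.
>
> 1. For $i=1,2,3$, set $\rho_{i,1}\leftarrow\mathsf{Eval}(\lambda_i\xi/m)$.
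> 2. For $j=2,\dots,D$ and $i=1,2,3$, set $\rho_{i,j}\leftarrow\mathsf{Eval}(-H_i(v)_j/m)$.
> 3. Return $\mathsf{Eval}\big((g_0+\sum_{1\le j\le D}g_jv_{1,j})/m\big)$.

**Theorem 2.** *Let $p\le\mathrm{polylog}\,N$ and $N^{-O(1)}\le\varepsilon\le1/B$, and assume that $\eta\le\varepsilon^{90}$. Suppose that $\|\mathrm{val}(\rho)-\mathbf z/p\|\le\varepsilon^{90}$ for some $\mathbf z\in\mathbb Z^d$. Then Algorithm 1 runs in time $\widetilde O(N)$. Modulo 1, the value of its output is within $\varepsilon$ of $f(\mathbf z\bmod p)$ in every entry.*

*Proof.* We have $D=\mathrm{polylog}\,N$. There are $3D+1$ calls to $\mathsf{Eval}$, each with $O(D^6)$ monomials. This gives the running time.

Fix an entry, and let $z$ be the corresponding entry of $\mathbf z$. The numbers $v_{i,j}$ form an element $v\in\mathfrak m_{\mathbb R}^3$. By Theorem 1, Steps 1 and 2 give the exact identities
$$\Psi_i(v)=\lambda_i\xi\,T+m\sum_{1\le j\le D}(k_{i,j}+e_{i,j})\,T^j,\qquad k_{i,j}\in\mathbb Z,\quad|e_{i,j}|\le\eta.$$
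Define the integer series $K_i=\lambda_izT+m\sum_jk_{i,j}T^j$, and let $V=\Psi^{-1}(K)$.

We first identify $V$ modulo $m$. By (6), it has integer coefficients. Moreover, $K\equiv(zT,zT,-10zT)\pmod m$. Applying (4) with $u=zT$, we obtain
$$V_{1,j}\equiv2^{j-1}z^j\pmod m,\qquad1\le j\le D.$$
It follows that
$$g_0+\sum_{1\le j\le D}g_jV_{1,j}\equiv G(z)\pmod m.\tag{8}$$

We next show that $v$ is close to $V$. From (1), $m\le2p/\varepsilon$ and $B\le1/\varepsilon$, we get
$$|v|\le DmB\le\varepsilon^{-3},\qquad|\Psi(v)-K|\le(10p+Dm)\,\varepsilon^{90}\le\varepsilon^{88}.$$
Lemma 6 applies with $\Lambda=\varepsilon^{-3}$, because $\varepsilon^{88}\le\varepsilon^{87}/C$. It gives $|v-V|\le C\varepsilon^{52}\le\varepsilon/4$.

As $0\le g_j<m$, replacing $v$ by $V$ in Step 3 changes the result by at most $\varepsilon/4$. By (7) and (8), the output is within $\varepsilon/4+1/(2m)+\eta\le\varepsilon$ of $f(z\bmod p)$ modulo 1. ∎

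### 5.3 Bootstrapping with two rounds of lookups

Fix an integer $\gamma\ge1$. The output error will be at most $N^{-\gamma}$. Set
$$\varepsilon_2=N^{-\gamma-3},\qquad\varepsilon_1=\varepsilon_2^{91},\qquad q=NB^2\varepsilon_1^{-90}.$$
This determines the moduli of Section 3, and $Q=N^{O(\gamma)}$.

Let $\tau\le\mathrm{polylog}\,N$ be the plaintext modulus, and let $f:\mathbb Z_\tau\to\mathbb Q$ be a table with entries of $O(\log N)$ bits. Let $q_0$ be the product of the first $k$ odd primes, with $k$ minimal such that $q_0\ge8\tau B$. Then $k=O(\log N)$, these primes are at most $\mathrm{polylog}\,N$, and $q_0\le NB$.

For each prime $p\mid q_0$, let $u_p=(q_0/p)^{-1}\bmod p$. The Chinese remainder theorem gives
$$\frac1{q_0}\equiv\sum_{p\mid q_0}\frac{u_p}p\pmod1.\tag{9}$$
Choose a prime $p_*\in[8\tau k,16\tau k]$, and define the tables
$$f_p(c)=\frac{\lfloor p_*u_pc/p\rceil}{p_*}\quad(0\le c<p),\qquad f_*(c)=f\big(\lfloor\tau c/p_*\rceil\bmod\tau\big)\quad(0\le c<p_*).$$

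> **Algorithm 2** ($\mathsf{Bootstrap}$)
>
> **Input:** a ciphertext $\mathsf{ct}\in\mathcal R_Q^2$ and a table $f$ on $\mathbb Z_\tau$.
>
> 1. Switch $\mathsf{ct}$ to modulus $q_0$, and then to modulus $q$. Call the resulting register $\rho$.
> 2. For each prime $p\mid q_0$, set $\rho_p\leftarrow\mathsf{Lookup}\big((q_0/p)\rho\bmod q;\ p,f_p,\varepsilon_1\big)$.
> 3. Set $\rho_*\leftarrow\mathsf{Lookup}\big(\sum_p\rho_p\bmod q;\ p_*,f_*,\varepsilon_2\big)$.
> 4. Switch $\rho_*$ to modulus $Q$ and return the result.

**Theorem 3.** *Fix an integer $\gamma\ge1$, and let $\tau\le\mathrm{polylog}\,N$. Algorithm 2 uses a modulus $Q=N^{O(\gamma)}$ and an evaluation key of $O(N\log^2N)$ bits, and runs in time $\widetilde O(N)$. For every $0\le i<N/16$ and every $\mu\in\mathbb Z_\tau$, its output $\mathsf{ct}'$ satisfies the following, where distances are taken modulo 1:*
$$\Big|\frac{\mathrm{ph}(\mathsf{ct})[i]}Q-\frac\mu\tau\Big|\le\frac1{4\tau}\quad\Longrightarrow\quad\Big|\frac{\mathrm{ph}(\mathsf{ct}')[i]}Q-f(\mu)\Big|\le N^{-\gamma}.$$

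*Proof.* There are $k+1=O(\log N)$ lookups, so the running time follows from Theorem 2. The key is that of Section 3.

Let $\mathbf z\in\mathbb Z^d$ represent the first $d$ phase coefficients of the ciphertext modulo $q_0$ in Step 1. Modulo 1, $\mathrm{val}(\rho)$ is within $\eta$ of $\mathbf z/q_0$. So the input to the lookup for $p$ is within $q_0\eta\le\varepsilon_1^{90}$ of $\mathbf z/p$ modulo 1. By Theorem 2, $\mathrm{val}(\rho_p)$ is within $\varepsilon_1$ of $f_p(\mathbf z\bmod p)$ modulo 1.

The vector $\mathbf y=p_*\sum_pf_p(\mathbf z\bmod p)$ has integer entries. The input to Step 3 is within $k\varepsilon_1\le\varepsilon_2^{90}$ of $\mathbf y/p_*$ modulo 1. Theorem 2 applies again. After Step 4, the first $d$ coefficients of the normalized phase are within $\varepsilon_2+B/(2Q)\le N^{-\gamma}$ of $f_*(\mathbf y\bmod p_*)$.

Now suppose that the hypothesis holds at position $i$. By (9), $y_i/p_*$ is within $k/(2p_*)\le1/(16\tau)$ of $z_i/q_0$ modulo 1. The switch to $q_0$ changed the normalized phase by at most $B/(2q_0)\le1/(16\tau)$. Hence $y_i/p_*$ is within $3/(8\tau)<1/(2\tau)$ of $\mu/\tau$ modulo 1. This implies that $f_*(y_i\bmod p_*)=f(\mu)$. ∎

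To refresh all $N$ coefficients, apply the algorithm to $X^{-rd}\mathsf{ct}$ for $0\le r<16$. The result then occupies 16 ciphertexts.

### 5.4 Evaluating general circuits

We consider circuits of NAND gates with arbitrary fan-out, and we count the inputs in the size. A circuit is *layered* if every gate reads only wires of the preceding layer.

The public key is an RLWE sample $\mathsf{pk}=(a,-as+e)$. A block $\mathbf x\in\{0,1\}^d$ is encrypted as in [LPR10], by
$$u\cdot\mathsf{pk}+\Big(e_1,\ e_2+\lfloor Q/4\rceil\sum_{0\le i<d}x_iX^i\Big),\qquad u,e_1,e_2\leftarrow\chi.$$
Decryption rounds the normalized phase to a multiple of $1/4$. By *circular security*, we mean that this encryption scheme remains IND-CPA secure when the 36 keys of Section 3 are published. These keys encrypt linear and quadratic functions of the coefficients of $s$.

**Theorem 4.** *There is a modulus $Q=N^{O(1)}$, independent of the circuit, for which the following statements hold for circuits of size $S\le N^{\log N}$.*

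1. *Assuming RLWE and circular security, there is a compact IND-CPA secure FHE scheme with keys of $\widetilde O(N)$ bits. It evaluates any circuit in time $S\cdot\widetilde O(N)$. It evaluates a layered circuit of depth $L$ in time $(S+NL)\cdot\mathrm{polylog}\,N$.*
2. *Assuming only RLWE, for every polynomially bounded $L$ fixed at key generation, there is a compact IND-CPA secure leveled scheme with keys of $L\cdot\widetilde O(N)$ bits. It evaluates layered circuits of depth at most $L$ in time $(S+NL)\cdot\mathrm{polylog}\,N$.*

*Proof.* **Gates.** Take $\tau=4$ and $\gamma=1$, with $f(0)=f(1)=1/4$ and $f(2)=f(3)=0$. Add two encrypted blocks whose normalized errors are at most $1/32$, and apply Algorithm 2. The output encrypts their entrywise NAND, with normalized error at most $1/N$. For an arbitrary circuit, move each input bit to position 0 by a monomial multiplication, and evaluate the gates one at a time.

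**Routing.** Consider two consecutive layers. Let $W$ be the least power of two that is at least $d$ and at least both widths. Pad the layers to width $W$. To gather the left inputs of all gates, or the right inputs, we must compute $(x_{\pi(i)})_{i<W}$ for a public map $\pi$. Call a *move* an operation $x_i\leftarrow x_{i+c_i2^j}$, where $j$ and the $c_i\in\{-1,0,1\}$ are public.

Any permutation is a sequence of $O(\log W)$ moves, computable in time $\widetilde O(W)$, by the Beneš network [Ben64]. For a general map $\pi$, sort the requests by their source, so that requests for the same source form a run. First permute each source to the start of its run. Then, for $j=0,1,\dots$, let every position whose offset in its run lies in $[2^j,2^{j+1})$ copy the entry $2^j$ places before it. Finally permute the copies to their destinations. This takes $O(\log W)$ moves in total.

We perform the moves on registers, after switching the blocks to modulus $q$. Each output block of a move is a sum of at most five terms. Each term is an input block, shifted by a monomial and multiplied entrywise by a public binary vector $\mathbf w$. The register $(0,\sum_iw_iX^i)$ has value exactly $\mathbf w/q$. So each output block costs one call to $\mathsf{Eval}$, with a polynomial of degree 2.

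Every output entry selects exactly one input entry, so a move adds at most $\eta$ to the error. After routing, the error is at most $1/N+O(\eta\log W)\le1/32$, and we can apply the gates. The layer costs $(W/d)\cdot\widetilde O(N)$. Summing over the layers proves the first statement.

**Removing circularity.** We use the usual chain of independent secrets $s^{(0)},s^{(1)},\dots$, with the public key under $s^{(0)}$. For each $i$, form the 36 keys from $s=s^{(i)}$, together with $\mathsf{swk}_s$, and encrypt all of them under $s^{(i+1)}$. Each shuffle, and the set of external products in each convolution, now advances by one link. Any ciphertext $(a,b)$ can also be advanced by one link, as $(0,b)+a\odot\mathsf{swk}_s$, with an additional error of at most $B$.

Before each operation modulo $Q$, we advance its operands to the current secret. A register is never advanced, and its value remains defined by the secret under which it was created. In Theorem 1, we advance the ciphertexts $2^j\rho_i\bmod Q$ instead.

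The blocks of a layer are processed in lockstep and share their links. A layer thus uses $\mathrm{polylog}\,N$ links, and no operand is older than the preceding layer. So each operand receives an additional error of at most $B\cdot\mathrm{polylog}\,N$, and the running time grows by a factor $\mathrm{polylog}\,N$. The additive error terms of Lemmas 1 to 4 grow by a factor of at most $N^{O(1)}$. Replacing the exponent 121 by a larger constant preserves Theorem 1, and with it Theorems 2 and 3. We use this larger modulus for both statements.

For security, replace the keys by uniform elements, going from the last link to the first. When the keys encrypted under $s^{(i+1)}$ are replaced, that secret no longer appears anywhere else, so RLWE applies. What remains is the encryption scheme of [LPR10], which is IND-CPA secure under RLWE. ∎

A circuit of polylogarithmic depth can be made layered at a polylogarithmic cost in size. For instance, under the assumptions of either statement, Strassen's algorithm multiplies two packed encrypted $n\times n$ integer matrices in time $(n^{\log_27}+N)\cdot\mathrm{polylog}\,N$. This holds for entries of polylogarithmic length and for every $n\le N^{O(1)}$, whether $n$ is below or above the ring degree.

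## References

- **[Alp26]** L. Alpöge. Public announcement of a counterexample to the Jacobian conjecture, July 2026.
- **[AP13]** J. Alperin-Sheriff, C. Peikert. Practical bootstrapping in quasilinear time. CRYPTO 2013.
- **[AP14]** J. Alperin-Sheriff, C. Peikert. Faster bootstrapping with polynomial error. CRYPTO 2014.
- **[BCH86]** P. Beame, S. Cook, H. J. Hoover. Log depth circuits for division and related problems. SIAM J. Comput., 1986.
- **[BCHPS26]** Y. Bae, J. H. Cheon, G. Hanrot, J. H. Park, D. Stehlé. Fast homomorphic linear algebra with BLAS. J. Cryptology, 2026. arXiv:2503.16080.
- **[Ben64]** V. E. Beneš. Optimal rearrangeable multistage connecting networks. Bell Syst. Tech. J., 1964.
- **[BGI16]** E. Boyle, N. Gilboa, Y. Ishai. Breaking the circuit size barrier for secure computation under DDH. CRYPTO 2016.
- **[Blu70]** L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. IEEE Trans. Audio Electroacoust., 1970.
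- **[BT94]** R. Beigel, J. Tarui. On ACC. Comput. Complexity, 1994.
- **[BV14]** Z. Brakerski, V. Vaikuntanathan. Lattice-based FHE as secure as PKE. ITCS 2014.
- **[CGGI20]** I. Chillotti, N. Gama, M. Georgieva, M. Izabachène. TFHE: fast fully homomorphic encryption over the torus. J. Cryptology, 2020.
- **[CH18]** H. Chen, K. Han. Homomorphic lower digits removal and improved FHE bootstrapping. EUROCRYPT 2018.
- **[CL26]** J. H. Cheon, J. Lee. Encrypted fixed-point multiplication in quasilinear complexity. arXiv:2611.32157.
- **[DM15]** L. Ducas, D. Micciancio. FHEW: bootstrapping homomorphic encryption in less than a second. EUROCRYPT 2015.
- **[Gao26]** S. Gao. Counterexamples to the Jacobian conjecture in dimensions greater than two. arXiv:2608.00222.
- **[Gen09]** C. Gentry. Fully homomorphic encryption using ideal lattices. STOC 2009.
- **[GHS12a]** C. Gentry, S. Halevi, N. P. Smart. Fully homomorphic encryption with polylog overhead. EUROCRYPT 2012.
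- **[GHS12b]** C. Gentry, S. Halevi, N. P. Smart. Better bootstrapping in fully homomorphic encryption. PKC 2012.
- **[GPvL23]** A. Guimarães, H. V. L. Pereira, B. van Leeuwen. Amortized bootstrapping revisited: simpler, asymptotically-faster, implemented. ASIACRYPT 2023.
- **[GSW13]** C. Gentry, A. Sahai, B. Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. CRYPTO 2013.
- **[JLLS26]** A. Jain, H. Lin, Z. Liu, S. Saha. New techniques for fast and shallow FHE bootstrapping and beyond. IACR ePrint 2026/1730.
- **[Lin44]** Yu. V. Linnik. On the least prime in an arithmetic progression. Mat. Sbornik, 1944.
- **[LPR10]** V. Lyubashevsky, C. Peikert, O. Regev. On ideal lattices and learning with errors over rings. EUROCRYPT 2010.
- **[LW23]** F.-H. Liu, H. Wang. Batch bootstrapping I and II. EUROCRYPT 2023.
- **[MS18]** D. Micciancio, J. Sorrell. Ring packing and amortized FHEW bootstrapping. ICALP 2018.
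- **[MY26]** G. Meng, L. Yang. A five-variable counterexample to the Hessian conjecture, and the low-dimensional status of the Jacobian and Hessian conjectures. arXiv:2607.22198.
- **[PRS17]** C. Peikert, O. Regev, N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. STOC 2017.
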